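# The exact gain threshold for well-posedness of observer-based control of the sine-Gordon model energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolgopolik, Fradkov and Andrievsky analysed an observer-based boundary law for the sine-Gordon energy under a well-posedness assumption, which they posed as an open problem. For locally Lipschitz feedback nonlinearities we show that all compatible data have a unique global regular ($W_2^2$) solution if and only if the gain is below an explicit threshold. Above the threshold, for $C^2$ nonlinearities with positive derivative, the failure is robust. On an open set of data the control blows up like $(T-t)^{-1/3}$ while the energy stays bounded. For all observer gains but one, this set is dense among the data with nonzero plant state and estimated energy below a critical level. On another set, open among smoother data, there is a continuum of regular solutions. If the observer is initialized exactly, finite-energy solutions from nonzero data still exist globally and achieve the control goal.

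**Keywords:** boundary control, energy control, speed-gradient, sine-Gordon equation, blow-up, nonuniqueness

## 1. Introduction

The subject of this paper is the range of gains for which boundary energy control of the sine-Gordon model is well posed. Unlike a stabilizing controller, an energy controller must supply energy when the level is too low. For velocity feedback this means a boundary condition of the wrong sign, and existence theory based on dissipativity does not apply.

Speed-gradient boundary laws that use the true energy were proposed in [1, 2]. In [3], Dolgopolik, Fradkov and Andrievsky replaced the true energy by that of a Luenberger-type observer taken from [4]. Their theorems cover every gain $\gamma>0$. They rest, however, on Assumption 1 of [3]: the closed loop has a unique sufficiently regular solution, which can cease to exist only if the energy becomes unbounded. Remark 4 of [3] poses this assumption as an open problem, and we know of no later solution.

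For the linear string, a constant anti-damping coefficient must differ from the characteristic impedance (see, e.g., [5]). Chitour, Marx and Mazanti [6] used Riemann invariants to characterize the static boundary relations for which the string is well posed. These results do not cover the loop of [3]. There the coefficient is a dynamic variable, and the controller itself can drive it to the forbidden value.

We show that the loop is well posed for all compatible data exactly when
$$\gamma\sqrt k\,\max_{[-H^*,0]}|\psi|<1 .$$
Here $\sqrt k$ is the wave speed, $H^*$ is the desired energy and $\psi$ is the locally Lipschitz feedback nonlinearity. For $\psi(\sigma)=\sigma$ the condition reads $\gamma\sqrt kH^*<1$. For larger gains and $\psi\in C^2$ with $\psi'>0$, both the continuation property and uniqueness fail on open sets of data. So, for regular solutions, the assumption can be removed from the theorems of [3] below this threshold and nowhere else. None of our results restricts the strength of the sine term.

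Section 2 states the problem, and Section 3 reduces the loop to relations between boundary traces. Section 4 contains the four theorems. Section 5 says what remains open.

## 2. Problem Formulation

The closed loop of [3] consists of a plant and an observer on $0<x<1$, and a control law:
$$z_{tt}-kz_{xx}+\beta\sin z=0,\quad z(t,0)=0,\quad z_x(t,1)=u,\quad y=z_t(t,1),\tag{1}$$
$$\hat z_{tt}-k\hat z_{xx}+\beta\sin\hat z=0,\quad \hat z(t,0)=0,\quad \hat z_x(t,1)=u+\alpha\big(y-\hat z_t(t,1)\big),\tag{2}$$
$$u=-\gamma\,\psi\big(H(\hat z)-H^*\big)\,y,\qquad H(z)=\int_0^1\Big(\frac{z_t^2+kz_x^2}{2}+\beta(1-\cos z)\Big)dx .\tag{3}$$
The constants $k,\beta,\alpha,\gamma,H^*$ are positive. The function $\psi$ is locally Lipschitz, and $\sigma\psi(\sigma)>0$ for $\sigma\ne0$. The initial data are $(z^0,z^1)$ and $(\hat z^0,\hat z^1)$. The control goal is $H(z(t))\to H^*$.

A solution has *finite energy* if $z,\hat z\in C(W_2^1)\cap C^1(L_2)$. The first derivatives then have $L_2$ traces at $x=1$, and the boundary conditions hold almost everywhere. A solution is *regular* if $z,\hat z\in C(W_2^2)\cap C^1(W_2^1)\cap C^2(L_2)$. This is the class suggested in Remark 3 of [3].

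Let $\mathcal D\subset(W_2^2\times W_2^1)^2$ be the set of *compatible* data: all four functions vanish at $x=0$, and the boundary conditions at $x=1$ hold. It carries the induced topology. Let $\mathcal W$ be the space of pairs in $W_2^2\times W_2^1$ with $z^0(0)=z^1(0)=z^0_x(1)=z^1(1)=0$. Then $\mathcal W\times\mathcal W\subset\mathcal D$.

The assumption in [3] refers to an unspecified nonempty set $\mathcal W_0$ of data. We ask whether it holds for $\mathcal W_0=\mathcal W$ and, more generally, on $\mathcal D$. The answer depends only on
$$\Gamma=\gamma\sqrt k\,\max_{[-H^*,0]}|\psi| .\tag{4}$$

**Remark 1.** In the time variable $\sqrt k\,t$ the system has $k=1$, and $\beta,\alpha,\gamma,H^*,\psi$ become $\beta/k$, $\alpha\sqrt k$, $\gamma\sqrt k$, $H^*/k$, $\psi(k\,\cdot)$. The number $\Gamma$ does not change. From now on $k=1$. The condition $\alpha\ne1$ below means $\alpha\sqrt k\neq1$ in the original units.

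## 3. Characteristic Form of the Control Law and the Observer

Extend $z$ oddly to $[-1,1]$ and put $w=z_t-z_x$. The equation and the Dirichlet condition become
$$w_t+w_x=-\beta\sin z,\qquad z(t,x)=-\frac12\int_{-x}^xw(t,\xi)\,d\xi .\tag{5}$$
Finite energy means $w\in C(L_2)$, and regularity means $w\in C(W_2^1)$. We write $\|\cdot\|$ for the norm of $L_2(-1,1)$ and identify the data with $(w^0,\hat w^0)$.

The waves arriving at and leaving the actuator are
$$q=w(t,1)=y-u,\qquad p=-w(t,-1)=y+u .$$
Define $\hat q,\hat p$ in the same way from $\hat w$, and set
$$h(t)=H(\hat z(t)),\qquad s(h)=1+\gamma\psi(h-H^*),\qquad \rho=\frac{1-\alpha}{1+\alpha}\in(-1,1).$$
The boundary condition of the observer is $\hat p-p=\rho(\hat q-q)$. Hence the closed-loop boundary conditions are equivalent to
$$q=s(h)\,y,\qquad p=2y-q,\qquad \hat p=2y+a,\qquad a:=\rho\hat q-(1+\rho)q .\tag{6}$$
They determine $p,\hat p$ from $q,\hat q$ unless $s(h)=0$. We first treat $p$ as a free input.

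**Lemma 1.** *Let $0<\tau\le2$, $w^0\in L_2(-1,1)$ and $p\in L_2(0,\tau)$. Put $F=w^0$ on $(-1,1)$ and $F(-1-t)=-p(t)$. Then (5) has a unique finite-energy solution on $[0,\tau]$ with these data, and*
$$w(t,x)=F(x-t)+R(t,x),\quad |R|\le\beta t,\quad q(t)=w^0(1-t)+m(t),\quad m:=R(\cdot,1).\tag{7}$$
*The map $F\mapsto R$ is Lipschitz from the $L_1$ norm to the uniform norm. The map $F\mapsto(R,m)$ is continuous from $L_2$ to $C([0,\tau];W_2^1)\times W_2^1(0,\tau)$. In particular, the solution is regular if $F\in W_2^1$. Moreover, $\frac d{dt}H(z)=uy=(p^2-q^2)/4$, and*
$$m'(t)=-\frac\beta2\Big[\sin z(t,1)+\sin z^0(1-t)+\int_0^t(w\cos z)(\theta,1-t+\theta)\,d\theta\Big].\tag{8}$$
*Thus $|m'(t)|\le C(1+|w^0(1-t)|)$, with $C$ independent of $p$.*

*Proof.* Integration along characteristics gives (7) with
$$R(t,x)=-\beta\int_{\max\{0,\,t-x-1\}}^t\sin z(\theta,x-t+\theta)\,d\theta .$$
Together with (5), this is a Volterra equation for the continuous function $z$, with a globally Lipschitz nonlinearity. Picard iteration and Gronwall's inequality give existence, uniqueness and the Lipschitz bound.

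The function $\partial_x\sin z=z_x\cos z\in C(L_2)$ depends continuously on $F\in L_2$. Differentiating the integral gives the second continuity statement, and
$$m'=-\beta\sin z(t,1)+\beta\int_0^t(z_x\cos z)(\theta,1-t+\theta)\,d\theta .$$
Now $2z_x=(z_t+z_x)-w$, and $(z_t+z_x)\cos z$ is the derivative of $\sin z$ along the characteristic. This proves (8) for regular solutions. For them the energy identity follows by integration by parts. Both formulas extend to $F\in L_2$ by density. ∎

Along any finite-energy solution of the closed loop we therefore have
$$\frac d{dt}H(z)=\big(1-s(h)\big)y^2,\qquad h'=\frac{\hat p^2-\hat q^2}4=y^2+ay+b,\qquad b:=\frac{a^2-\hat q^2}4 .\tag{9}$$
The next bound adapts the argument of [3, Theorem 2]. It does not need the observer to converge.

**Lemma 2.** *Every finite-energy solution of the closed loop satisfies*
$$\big|\sqrt{H(z(t))}-\sqrt{h(t)}\big|\le C(1+t).\tag{10}$$
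*If $\hat w^0=w^0$, then $\hat z\equiv z$. A solution on $[0,T)$ with $T<\infty$ has bounded energies and extends to a finite-energy solution on $[0,T]$.*

*Proof.* Let $d=w-\hat w$. Since $|p-\hat p|\le|q-\hat q|$, equation (5) gives
$$\frac d{dt}\|d\|^2\le2\beta\|d\|\,\|\sin z-\sin\hat z\|\le2\beta\|d\|\min\{3,\|d\|\}.$$
So $d\equiv0$ if $d(0)=0$, and always $\|d(t)\|\le\|d(0)\|+3\beta t$. Since $\frac12\|w\|\le\sqrt{H(z)}\le\frac12\|w\|+\sqrt{2\beta}$, we get (10).

By (9), $H(z)$ does not increase while $h\ge H^*$. By (10), this is the case whenever $\sqrt{H(z)}\ge\sqrt{H^*}+C(1+T)$. Hence both energies are bounded on $[0,T)$. Then (7) shows that $p,\hat p\in L_2(0,T)$, and Lemma 1 gives the extension. ∎

We also need an observability inequality valid for every $\beta$. The proof uses the standard device of solving the equation in the $x$-direction (cf. [7]).

**Lemma 3.** *Every finite-energy solution of (5) on $[t-1,t+1]$ satisfies*
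$$H(z(t))\le C\int_{t-1}^{t+1}(p^2+q^2),$$
*where $C$ depends only on $\beta$.*

*Proof.* Denote the integral by $\varepsilon^2$. Let $\zeta''=\beta\sin\zeta$, $\zeta(1)=z(t,1)$, $\zeta'(1)=0$. Put $M(x)=\max_{|\theta-t|\le x}|z(\theta,x)-\zeta(x)|$ for $0\le x\le1$. D'Alembert's formula with Cauchy data on $x=1$ gives $M(x)\le C\varepsilon+\beta\int_x^1M$. Hence $M\le C\varepsilon$, and in particular $|\zeta(0)|\le C\varepsilon$.

The quantity $\frac12\zeta'^2+\beta\cos\zeta$ is constant, so
$$\zeta'(0)^2=2\beta\big(\cos\zeta(1)-\cos\zeta(0)\big)\le\beta\zeta(0)^2 .$$
Gronwall's inequality gives $|\zeta|\le C\varepsilon$. Thus $|z|\le C\varepsilon$ in the triangle $|\theta-t|\le x\le1$. Integrating along the two characteristics from $(t,x)$ to the side $x=1$, we obtain $\|w(t)\|\le C\varepsilon$. The claim follows. ∎

**Lemma 4.** *Let the data have finite energy and $s(h(0))\ne0$.*

1. *A unique finite-energy solution exists up to the first time $T\in(0,\infty]$ at which $s(h)=0$.*
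2. *For data in $\mathcal D$ it is regular on $[0,T)$. If $\psi\in C^1$ and $t_0<T$, the solution on $[0,t_0]$ depends continuously, in the regular norm, on the data in $\mathcal D$.*
3. *The local solvability, regularity and continuity statements also hold backward in time while $s(h)\ne2$, provided $\alpha\neq1$. Among solutions with $\hat z=z$ they hold for every $\alpha$.*

*Proof.* Choose $\delta$ so that $s\ne0$ on $[h(0)-\delta,h(0)+\delta]$. For $\tau\le1$ consider triples $(m,\hat m,h)\in C[0,\tau]^3$ with $|m|,|\hat m|\le\beta$ and $h$ in this interval. Define $q,\hat q$ by (7) and $y,p,\hat p$ by (6). Lemma 1 produces new $m,\hat m$, and integration of (9) produces a new $h$.

Put $\omega(t)=1+|w^0(1-t)|+|\hat w^0(1-t)|$. All traces are bounded by $C\omega$. For two triples at uniform distance $D$ they differ by at most $C\omega D$. So the new triples differ by at most $CD\int_0^\tau\omega^2$, and the new $h$ stays within $C\int_0^\tau\omega^2$ of its initial value.

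For small $\tau$ we thus have a contraction, uniformly in an $L_2$-neighbourhood of the data. At the fixed point $h=H(\hat z)$ by the energy identity. This proves local existence, uniqueness and continuous dependence in $L_2$. Lemma 2 then gives part 1.

For data in $\mathcal D$, Lemma 1 gives $q,\hat q\in W_2^1$ on any $[0,t_0]$ with $t_0<\min\{T,2\}$. Then $h\in C^1$ by (9), and $p,\hat p\in W_2^1$ by (6). Compatibility makes $F$ and $\hat F$ continuous at $-1$, so the solution is regular. Each step is continuous in the data when $\psi\in C^1$. Iteration proves part 2.

Time reversal exchanges $p$ with $-q$. The boundary relations can be written as $q=\frac{s}{2-s}\,p$ and $\hat q=q+(\hat p-p)/\rho$. They are again linear, with coefficients as regular in $h$ as before, so the same argument applies. When $\hat z=z$, only the first relation is needed. ∎

## 4. Properties of the Closed-Loop System

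### 4.1. The Gain Threshold

**Theorem 1.** *The following statements are equivalent.*

1. $\Gamma<1$.
2. *All data in $\mathcal D$ have a unique regular solution on $[0,\infty)$.*
3. *All data in $\mathcal W\times\mathcal W$ have a regular solution on some interval $[0,\tau]$, $\tau>0$.*

*Proof.* If $\Gamma<1$, then $s>0$ on $[0,\infty)$, and Lemma 4 gives statement 2. Clearly 2 implies 3.

Let $\Gamma\ge1$. Since $s(H^*)=1$, there is $h_c\in[0,H^*)$ with $s(h_c)=0$. Take
$$z^0=\hat z^0=0,\qquad z^1=\sin\pi x,\qquad \hat z^1=2\sqrt{h_c}\,\sin\pi x .$$
These data lie in $\mathcal W\times\mathcal W$, and $h(0)=h_c$. For a regular solution, $h$ would be $C^1$ and $y$ would be continuous with $y(0)=0$. Hence $q=s(h)y=o(t)$. But $m=o(t)$ because $z^0=0$, so (7) gives $q=\pi t+o(t)$. Thus statement 3 fails. ∎

**Corollary 1.** *For regular solutions, Assumption 1 of [3] holds with $\mathcal W_0=\mathcal W$ if and only if $\Gamma<1$.*

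### 4.2. Generic Blow-Up at Bounded Energy

The data just used lie exactly on the level $s=0$, so one might hope to save the assumption by discarding a thin set. We show that this cannot be done. In the rest of the paper we assume the following.

**Assumption S.** $\psi\in C^2$, $\psi'>0$ and $\Gamma>1$.

Then $s$ has a single zero $h_c\in(0,H^*)$, which we call the *critical level*. Put
$$c=s'(h_c)>0,\qquad \Phi(h)=\int_{h_c}^hs(\xi)^2\,d\xi .$$
Multiplying the equation for $h$ in (9) by $s^2$ removes its singularity:
$$\frac d{dt}\Phi(h)=q^2+aqs+bs^2 .\tag{11}$$

**Lemma 5.** *Let $h\le h_c$ and $|q|,|\hat q|\le M$ on $I=[t_1,t_1+\ell]$, and put $d=h_c-h(t_1)$. Then*
$$\int_Iq^2\le C_M(d^3+\ell^3).\tag{12}$$
*If also $h(t_1+\ell)=h_c$, then*
$$d^3\le C_M\Big(\int_Iq^2+\ell^3\Big).\tag{13}$$

*Proof.* For $0\le h\le h_c$ the quantities $V=-\Phi(h)$, $|s|^3$ and $(h_c-h)^3$ are comparable. So (11) gives
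$$\tfrac12q^2-CV^{2/3}\le-V'\le2q^2+CV^{2/3}.$$
Let $\bar V=\max_IV$. By Young's inequality, $C\ell\bar V^{2/3}\le\frac12\bar V+C'\ell^3$. Integrating the left inequality from $t_1$ gives
$$V(t)+\tfrac12\int_{t_1}^tq^2\le V(t_1)+\tfrac12\bar V+C'\ell^3 .$$
This bounds $\bar V$, and then yields (12). If $V(t_1+\ell)=0$, integrating the right inequality gives $\bar V\le2\int_Iq^2+\frac12\bar V+C'\ell^3$. This yields (13). ∎

Let $\mathcal D_-$ be the open set of data in $\mathcal D$ with $H(z(0))>0$ and $H(\hat z(0))<h_c$. It contains every compatible nonzero plant state with the observer at rest. Let $T$ be as in Lemma 4. If $T$ is finite, Lemma 1 applied from a time shortly before $T$ shows that $q,\hat q\in W_2^1$ up to $T$. In particular, $q(T)$ is defined.

**Theorem 2.** *Let Assumption S hold. Then $T<\infty$ on $\mathcal D_-$. The set $\mathcal B\subset\mathcal D_-$ on which $q(T)\ne0$ has the following properties.*

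1. *For data in $\mathcal B$ both energies are bounded on $[0,T]$, but*
$$u(t)\sim-A(T-t)^{-1/3}\ \ (t\uparrow T),\qquad z_x(T,x)\sim-A(1-x)^{-1/3}\ \ (x\uparrow1),\tag{14}$$
*where $A=(q(T)/3c)^{1/3}\neq0$. In particular, $z(T)\notin W_3^1$, so the solution is no longer regular.*
2. *$\mathcal B$ is open. For all large $\lambda$ it contains the data $z^0=\hat z^0=\hat z^1=0$, $z^1=\lambda\sin\pi x$.*
3. *If $\alpha\ne1$, then $\mathcal B$ is dense in $\mathcal D_-$. For every $\alpha$, the data in $\mathcal B$ with $\hat w^0=w^0$ are dense among the data in $\mathcal D_-$ with $\hat w^0=w^0$.*

*Proof.* Suppose that $T=\infty$. Then $s(h(t))$ is negative and bounded. By (6) and (9), $p^2+q^2\le C\frac d{dt}H(z)$. So $H(z)$ is nondecreasing, and Lemma 3 gives
$$H(z(t+1))\ge(1+C^{-1})\,H(z(t-1)).$$
This exponential growth contradicts (10), since $h<h_c$. Hence $T<\infty$.

*Profile.* The energies are bounded by Lemma 2. As $t\uparrow T$, equation (11) gives $\Phi(h)\sim-q(T)^2(T-t)$. Also $\Phi(h)\sim s^3/3c$. Therefore $y=q/s\sim-A(T-t)^{-1/3}$. Since $u=y-q$ and $p=2y-q$, the first relation in (14) follows, and (7) gives
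$$z_x(T,x)=-\tfrac12\big(w(T,x)+w(T,-x)\big)=y(T-1+x)+O(1).$$

*Openness.* Take data in $\mathcal B$ and let $|q(T)|=3\mu$. Fix $t_0\ge0$ in $(T-1,T)$. A tilde marks solutions with nearby data. Their states at $t_0$ are bounded in $W_2^1$ by Lemma 4. By Lemma 1, the functions $\tilde q,\tilde{\hat q}$ are bounded by a common $M$ and equicontinuous on $[t_0,\min\{\tilde T,t_0+2\}]$.

Choose $\ell<1$ so that $\mu^2\ell>2C_M\ell^3$ and each $\tilde q$ varies by at most $\mu$ on intervals of length $\ell$. Then fix $t_1\in(t_0,T)$ with $|q(t_1)|>2\mu$ and $h_c-h(t_1)<\ell$. For close enough data, $\tilde T>t_1$ and these two inequalities persist. Hence $|\tilde q|>\mu$ on $[t_1,\min\{\tilde T,t_1+\ell\}]$. Inequality (12) excludes $\tilde T\ge t_1+\ell$, so $\tilde q(\tilde T)\ne0$.

*The example.* For the data in part 2 and $t<\min\{T,\frac12\}$, formula (7) gives $q\ge(2\lambda-\beta)t$ and $|\hat q|\le\beta$. Since $s<0$,
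$$|\hat p|=\big|(2/s-1-\rho)q+\rho\hat q\big|\ge(1+\rho)|q|-\beta .$$
For large $\lambda$, equation (9) forces $T<\frac12$, and then $q(T)>0$.

*Density for $\alpha\ne1$.* Take data in $\mathcal D_-$ with $q(T)=0$. Fix $t_0\ge0$ in $[T-\frac12,T)$. On $[0,t_0]$ we have $s<0$. By part 3 of Lemma 4, any small compatible perturbation of the state at $t_0$ comes from a small perturbation of the data. So we may assume that $t_0=0$ and $T\le\frac12$.

Fix $\eta>0$, let $\ell\to0$, and put $t_1=T-\ell$. Since $q\in W_2^1$ and $q(T)=0$,
$$\int_{t_1}^Tq^2\le\ell^2\int_{t_1}^Tq'^2=o(\ell^2).$$
By (13), $d=h_c-h(t_1)$ satisfies $d^3=o(\ell^2)$.

We now add a small wave that reaches the actuator at time $t_1$. Choose $\varsigma=\pm1$ with $\varsigma q(t_1)\ge0$, and set
$$\phi(t)=\varsigma\int_{t_1}^t\big(|w^0_x(1-\theta)|+2\eta\ell^{-1/2}\big)\,d\theta,\qquad t_1\le t\le T .$$
Extend $\phi$ evenly about $T$ up to $T+\ell$, then oddly about $T+\ell$ up to $T+3\ell$, and by zero elsewhere. Then $\int\phi=0$, $\phi\to0$ uniformly, and $\|\phi\|_{W_2^1}\le4\eta+o(1)$. Replace $w^0(x)$ by $w^0(x)+\phi(1-x)$ and keep $\hat w^0$. The new data are compatible.

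Because $\int\phi=0$, the functions $z^0,z^1$ are unchanged on $[1-t_1,1]$. By finite propagation speed, the old input $p$ produces the old $q$ on $[0,t_1]$. By uniqueness, the perturbed loop has the same traces and the same $h$ on $[0,t_1]$.

By Lemma 1, $\tilde q$, $\tilde{\hat q}$ and $\tilde m'$ are bounded uniformly in $\ell$. So for small $\ell$ we have $\varsigma\tilde q'\ge\eta\ell^{-1/2}$ on $[t_1,\min\{T,\tilde T\}]$, and there
$$\varsigma\tilde q(t)\ge\eta\ell^{-1/2}(t-t_1).$$
If $\tilde T\ge T$, then (12) gives $\eta^2\ell^2/3\le C_M(d^3+\ell^3)=o(\ell^2)$, which is false for small $\ell$. Thus $t_1<\tilde T<T$ and $\tilde q(\tilde T)\ne0$. Since $\eta$ is arbitrary, $\mathcal B$ is dense.

*Density for $\hat w^0=w^0$.* Add the same perturbation to both functions. This changes $h(0)$ by $o(1)$. Suppose that $H$ has a nonzero derivative at $w(t_0)$ along some test function $\chi$ with zero mean, supported in $|x|<1-(T-t_0)$. Then we can restore $h(0)$ by adding an $o(1)$ multiple of $\chi$, and the rest of the argument is unchanged.

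Such a $\chi$ exists for a suitable $t_0$. Otherwise, letting $t_0\uparrow T$, we find that the derivative of $H$ at $w(T)$ vanishes along all test functions with zero mean. This says that the state at $T$ is stationary, and then $z_x(T,1)=-q(T)=0$. Lemma 3, applied to this stationary solution, gives $H(z(T))=0$. This contradicts $H(z(T))=h_c$. ∎

**Remark 2.** By part 2, $\mathcal B$ contains $C^\infty$ data with compact support in $(0,1)$. So extra smoothness or compatibility conditions do not prevent blow-up. The simulation in [3] starts the observer at rest and uses $k=0.12$, $H^*=10$. For $\psi(\sigma)=\sigma$ the threshold is then $\gamma\approx0.289$. The gain used there is not reported.

### 4.3. Loss of Uniqueness

An estimation error allows $h$ to reach the critical level from above. The boundary dynamics can then have a singular node, which nearby trajectories enter together and can leave in many ways. The analogous phenomenon for constrained ordinary differential equations is classical [8].

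**Theorem 3.** *Let Assumption S hold. Give the compatible data with $w^0,\hat w^0\in C^2[-1,1]$ the $C^2$ topology. For every $\varepsilon>0$ there are $\tau>0$ and a nonempty open set of such data, with $\|w^0-\hat w^0\|_{C^2}<\varepsilon$, each point of which has a continuum of regular solutions on $[0,\tau]$.*

*Proof.* *Step 1: an equation for $y$.* Put $\kappa=s'\circ s^{-1}$, a $C^1$ function with $\kappa(0)=c$. If $y>0$ and $h=s^{-1}(q/y)$, the equation $h'=y^2+ay+b$ is equivalent to
$$q\,y'=f(y,q,q',\hat q):=q'y-y^2\kappa(q/y)\,(y^2+ay+b).\tag{15}$$
Fix a small $\lambda>0$ and put $y_0=(1-\rho)\lambda/2$. Then
$$f(y,0,0,\lambda)=-cy^2(y-y_0)(y-y_0+\lambda),$$
which has a zero with negative slope at $y_0$. So there are an interval $J=[y_-,y_+]\subset(0,\infty)$ around $y_0$ and $\delta\in(0,\lambda)$ such that
$$f>0\ \text{ at } y_-,\qquad f<0\ \text{ at } y_+,\qquad f_y\le-2\delta\ \text{ on } J\tag{16}$$
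whenever $|q|,|q'|,|\hat q-\lambda|\le\delta$.

*Step 2: the data.* Let the $C^2$ norms of $w^0,\hat w^0$ be less than $N$, and let $|p|,|\hat p|\le2y_++4\lambda$. In Lemma 1, $w$ is then bounded, so $z$ and $R$ are Lipschitz. Hence $w$ is Lipschitz in the region $x\ge t-1$. By (7) and (8), $q'$ and $\hat q$ have a Lipschitz constant $L=L(N)$ for $t\le1$.

Put $\tau=\min\{1,\delta/8L\}$. Let $\mathcal U$ be the open set of compatible data with norms less than $N$ and
$$y_-<y(0)<y_+,\quad 0<w^0(1)<\frac{\delta\tau}4,\quad|\hat w^0(1)-\lambda|<\frac\delta2,\quad\Big|w^0_x(1)+\beta\sin z^0(1)-\frac\delta2\Big|<\frac\delta8 .\tag{17}$$

We check that $\mathcal U\neq\emptyset$ for a suitable $N$. For $\sigma\in(0,\delta]$ take the cubic $w^0$ and the linear $\hat w^0$ determined by
$$w^0(1)=\sigma,\quad w^0(-1)=\sigma-2y_0,\quad w^0_x(1)=\delta/2,\quad \int_{-1}^1w^0=0,$$
$$\hat w^0(1)=\lambda,\quad \hat w^0(-1)=-2y_0-\rho\lambda+(1+\rho)\sigma .$$
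Their coefficients are $O(\lambda)$. For small $\lambda$ the observer energy is therefore below $h_c$, and $\|w^0-\hat w^0\|_{C^2}<\varepsilon$.

Add to both functions the same multiple of a fixed nonzero odd test function, chosen so that $h(0)=s^{-1}(\sigma/y_0)$. The data now satisfy (6) with $y(0)=y_0$, and $z^0(1)=0$. Their norms are bounded independently of $\sigma$. This fixes $N$, and hence $\tau$. For $\sigma<\delta\tau/4$ the data lie in $\mathcal U$. The required open set is the part of $\mathcal U$ on which $\|w^0-\hat w^0\|_{C^2}<\varepsilon$.

*Step 3: solving (15).* Fix data in $\mathcal U$ and any $\bar y\in J$. Let $\mathcal K\subset C^1[0,\tau]\times C[0,\tau]$ consist of the pairs $(q,\hat q)$ such that $q'$ and $\hat q$ are $L$-Lipschitz and
$$q(0)=w^0(1),\quad\hat q(0)=\hat w^0(1),\quad-\delta\le q'\le-\delta/4,\quad|\hat q-\lambda|\le\delta .$$
This set is nonempty, convex and compact. For each of its elements, $|q|\le\delta$, and $q$ has exactly one zero $t_*\in(0,\tau)$.

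On $[0,t_*)$, where $q>0$, solve (15) forward from the given $y(0)$. On $(t_*,\tau]$, where $q<0$, solve it backward from $y(\tau)=\bar y$. By (16), both solutions stay in $J$.

We claim that they join into one Lipschitz function. Let $y_*(t)$ be the zero of $f$ in $J$. By (16) it is Lipschitz in $t$, with some constant $L_*$. Put $r=|t-t_*|$ and $D=|y-y_*|$. On either side of $t_*$ we have $dy/dr=-f/|q|$ and $\delta r/4\le|q|\le\delta r$. Hence
$$\frac{dD}{dr}\ge\frac{2D}r-L_*,\qquad\text{that is,}\qquad \frac d{dr}\frac D{r^2}\ge-\frac{L_*}{r^2}.$$
Integration from $r$ to a fixed $r_0$ gives $D\le Cr$. So both one-sided limits of $y$ equal $y_*(t_*)$. Also $|y'|=|f|/|q|\le CD/r$ is bounded. The claim follows.

*Step 4: closing the loop.* Put $p=2y-q$ and $\hat p=2y+a$. Lemma 1 returns a new pair $(q,\hat q)$. By (8), the new $q$ has $q'(0)=-w^0_x(1)-\beta\sin z^0(1)$. By (17) and $L\tau\le\delta/8$, the new pair lies in $\mathcal K$.

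This map of $\mathcal K$ is continuous. Indeed, convergence in $\mathcal K$ gives bounded pointwise convergence of $y$ for $t\ne t_*$. By Lemma 1 the new pairs converge uniformly, and hence in the compact set $\mathcal K$. Schauder's theorem gives a fixed point.

At the fixed point put $h=s^{-1}(q/y)$. By (15), $h'=(\hat p^2-\hat q^2)/4$ almost everywhere. By compatibility, $h(0)=H(\hat z(0))$. So $h=H(\hat z)$, and (6) holds. The functions $F,\hat F$ are Lipschitz, so the solution is regular. Its output at time $\tau$ is the arbitrary number $\bar y\in J$. ∎

### 4.4. Performance Beyond the Blow-Up

The singularity (14) is square integrable, and solutions can be continued through it. We also show that it has the worst possible integrability when the observer is exact and $w^0$ is bounded. An exact observer corresponds to the state feedback law.

**Theorem 4.** *Let Assumption S hold.*

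1. *For data in $\mathcal B$ the solution has a unique finite-energy continuation to some interval $[T,T+\tau]$, and $h>h_c$ on $(T,T+\tau]$.*
2. *Let $\hat w^0=w^0\in L_2$ be nonzero. Then a global finite-energy solution exists, and every such solution satisfies $H(z(t))\to H^*$. It is unique if the data lie in $\mathcal B$.*
3. *If, in part 2, $w^0$ is bounded, then $u\in L_{\nu,\mathrm{loc}}[0,\infty)$ and $z(t)\in W_\nu^1$ for all $t$ and all $\nu\in[2,3)$. By (14), both conclusions fail on $\mathcal B$ for $\nu=3$.*

*Proof.* *Part 1.* Shift time so that $T=0$, and put $q_0=q(0)\neq0$. The states $w(0),\hat w(0)$ are continuous near $x=1$. By (11), any continuation satisfies $\Phi(h(t))=tv(t)$, where
$$v(t)=\frac1t\int_0^t(q^2+aqs+bs^2),\qquad v(0)=q_0^2 .\tag{18}$$
Consider continuous triples $(m,\hat m,v)$ on $[0,\tau]$ with $|m|,|\hat m|\le\beta t$ and $q_0^2/2\le v\le2q_0^2$. Define $h=\Phi^{-1}(tv)$, and define the traces by (7) and (6). Lemma 1 and (18) give a new triple. For small $\tau$ it belongs to the same set.

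For small $\sigma>0$, the function $S=s\circ\Phi^{-1}$ is comparable to $\sigma^{1/3}$, and $S'=O(\sigma^{-2/3})$. So $y=O(t^{-1/3})\in L_2$. For two triples at uniform distance $D$, with differences denoted by $\Delta$,
$$|\Delta s|\le Ct^{1/3}D,\qquad|\Delta y|\le Ct^{-1/3}D .$$
The new $m,\hat m$ therefore differ by at most $C\tau^{2/3}D$. The new $v$ differ by at most $C\sup(|\Delta m|+|\Delta\hat m|)+C\tau^{1/3}D$. Hence the square of the map is a contraction for small $\tau$.

At the fixed point $h$ is continuous, $h(0)=h_c$, and $h'=y^2+ay+b\in L_1$ for $t>0$. So $h=H(\hat z)$. Any other continuation lies in the same set for a short time and coincides with this one there. After that, Lemma 4 applies.

*Part 2.* By Lemma 2, $\hat z=z$, so $h'=(1-s(h))y^2$. Since $s(H^*)=1$ and $s$ is locally Lipschitz, $h$ moves monotonically towards $H^*$ and cannot reach it from another level in finite time. By Lemma 4, existence needs proof only for a state with $h(0)=h_c$.

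The function
$$\Theta(h)=\int_{h_c}^h\frac{s(\xi)^2}{1-s(\xi)}\,d\xi$$
is strictly increasing on $[0,H^*)$ and tends to $+\infty$ at $H^*$. Given $m\in C[0,2]$ with $|m|\le2\beta$, define $q$ by (7) and put $h(t)=\Theta^{-1}\big(\int_0^tq^2\big)$. Put $y=q/s(h)$ where $h>h_c$, and $y=0$ elsewhere.

The function $h$ is continuous and nondecreasing. It equals $h_c$ on an initial interval, possibly a point, on which $q=0$ almost everywhere. Afterwards it is locally absolutely continuous. Hence it is absolutely continuous, and
$$q=s(h)y,\qquad h'=(1-s(h))y^2,\qquad\int_0^ty^2=\int_{h_c}^{h(t)}\frac{d\xi}{1-s(\xi)} .$$

Let $m_n\to m$ uniformly. Then $h_n\to h$ uniformly, and $y_n\to y$ almost everywhere on $\{h>h_c\}$. The last identity shows that the $L_2$ norms converge, and that $y_n\to0$ in $L_2$ on $\{h=h_c\}$. So $y_n\to y$ in $L_2$.

Lemma 1 with $p=2y-q$ now gives a new $m$ that depends continuously on the old one. By (8) it lies in a fixed bounded subset of $W_2^1$. Schauder's theorem gives a fixed point, which is a solution on $[0,2]$.

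No solution can stay at the level $h_c$ for a time interval of length $2$. On such an interval $y=p=q=0$, which contradicts Lemma 3. Thus $h(2)>h_c$, and Lemma 4 continues the solution for all time. Uniqueness for data in $\mathcal B$ follows from part 1 and Lemma 4.

For any global solution, $h$ has a positive limit. If this limit differed from $H^*$, then $|1-s(h)|$ would be bounded below. By (9) and (6), $y,p,q$ would then lie in $L_2(0,\infty)$. Lemma 3 would give $h\to0$, a contradiction.

*Part 3.* Away from the critical level, $|p|\le C|q|$. So (7) propagates both boundedness and $L_\nu$ bounds there, and we may assume $h(0)\le h_c$.

Then $\{h=h_c\}$ is an interval $[T,T']$ with $T'<T+2$, and $y=0$ almost everywhere on it. Fix $T''\in(T',T+2)$. The input $p$ is bounded on compact subsets of $[0,T)$, and a wave needs time $2$ to return. So $q$ is bounded on $[0,T'']$.

On this interval $\frac d{dt}\Theta(h)=q^2$, and $|s(h)|$ is comparable to $|\Theta(h)|^{1/3}$. For $2\le\nu<3$ we get
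$$\int_0^{T''}|y|^\nu\,dt\le C\int_{\{t\le T'':\,h\ne h_c\}}\frac{q^2\,dt}{|\Theta(h)|^{\nu/3}}=C\int_{\Theta(h(0))}^{\Theta(h(T''))}\frac{d\sigma}{|\sigma|^{\nu/3}}<\infty .$$
After $T''$ the solution stays away from the critical level. The claim follows from (7) and $u=y-q$. ∎

## 5. Conclusions

For locally Lipschitz $\psi$, the observer-based loop of [3] has unique global regular solutions for all compatible data exactly when $\Gamma<1$. For $\Gamma>1$ and $\psi\in C^2$ with $\psi'>0$, regular solutions blow up at bounded energy on one open set of data and branch on another. A designer can avoid both effects by saturating $\psi$ so that $\gamma\sqrt k\,\psi>-1$.

Two questions above the threshold are not settled here. For $\alpha\sqrt k=1$, density of blow-up is proved only for an exactly initialized observer. For nonzero estimation errors, finite-energy solutions are continued through the first blow-up, but their existence for all time is not proved.
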